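# Metric Entropy and Optimal Rates for Fixed Points of Lipschitz Pseudocontractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex subset of a Hilbert space. Let $R_n$ be the smallest residual $\|x-Tx\|$ that a deterministic method can guarantee from $n$ values of an $L$-Lipschitz pseudocontraction $T:C\to C$. Here $C$ and $L\ge1$ are known, and only evaluations of $T$ are counted. For every $s>1/2$ we prove that $R_n=O(n^{-1-s})$ if and only if the entropy numbers of $C$ are $O(n^{-s})$. The same equivalence holds for two-sided estimates. Every compact $C$ has $R_n=o(1/n)$, no noncompact $C$ has $R_n=o(n^{-3/2})$, and the exponent $3/2$ is sharp. The upper bounds are attained by a viscosity projection algorithm that converges strongly and can be made to select the minimum-norm fixed point.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with closed unit ball $B$, and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to H$ is called

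(i) *$L$-Lipschitz* if $\|Tx-Ty\|\le L\|x-y\|$ on $C$, in particular *nonexpansive* when $L=1$ and a *$\kappa$-contraction* when $L=\kappa<1$;

(ii) *pseudocontractive* if $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ on $C$, that is, if $I-T$ is monotone.

For a Lipschitz pseudocontractive self-mapping of a compact $C$, Ishikawa [1] proved that
$$x_{n+1}=(1-\xi_n)x_n+\xi_nT\big((1-\eta_n)x_n+\eta_nTx_n\big)\tag{1}$$
converges strongly to a fixed point when $0\le\xi_n\le\eta_n\le1$, $\eta_n\to0$ and $\sum\xi_n\eta_n=\infty$. Mann's iteration can fail in that setting [2].

Much later work has aimed at removing compactness. Zhou [3] and Yao, Liou and Marino [4] did so with projections onto sets cut out by half-spaces. Zegeye, Shahzad and Alghamdi [5] assumed instead that the fixed point set has an interior point. Pan, Kang and Kwun [6] used a projected viscosity form of Bruck's iteration [7].

**Theorem 1** (see [6]). *Let $T:C\to C$ be a Lipschitz pseudocontraction with a fixed point, and let $\varrho:C\to H$ be a contraction. Suppose that $\xi_n,\eta_n\in(0,1]$, that $\sum\xi_n=\infty$, and that $\xi_n$, $\xi_n/\eta_n$, $\eta_n^2/\xi_n$ and $(\xi_n\eta_{n-1}-\xi_{n-1}\eta_n)/(\xi_n^2\eta_{n-1})$ tend to zero. Then*
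$$x_{n+1}=\operatorname{proj}_C\big[\xi_n\varrho(x_n)+(1-\xi_n-\eta_n)x_n+\eta_nTx_n\big]\tag{2}$$
*converges strongly to the point $x^\ddagger=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(x^\ddagger)$.*

For $\varrho=0$ the limit is the minimum-norm fixed point. Thus compactness is not needed for convergence. This leaves open whether it helps, or is even necessary, for *fast* convergence. Iteration (2) is slow already on an interval (Remark 19), so the question has to be asked about all methods.

Let $C$ be bounded and $L\ge1$. A *method with $n$ evaluations* chooses at most $n$ points of $C$ at which $T$ is evaluated, and then an output $x\in C$. Each choice is a deterministic function of $C$, $L$ and the values seen so far. Put
$$R_n(C,L)=\inf_{\text{methods}}\ \sup_T\ \|x-Tx\|,\qquad n\ge0,$$
where $T$ ranges over the $L$-Lipschitz pseudocontractive self-mappings of $C$. We measure compactness by the *entropy numbers*
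$$e_n(C)=\inf\{\varepsilon>0:\ C\text{ can be covered by }2^{n-1}\text{ balls of radius }\varepsilon\},\qquad n\ge1.$$

The two extreme cases are known. On an infinite-dimensional ball, $R_n$ has order $1/n$: anchored extragradient methods give the upper bound [8–10], and the lower bound goes back to [11, 12]. In a fixed finite dimension, cutting-plane methods converge geometrically [13].

Intermediate domains have been studied recently for related problems. Bullins, Guzmán, Martínez-Rubio and Molina [14] bounded the error of Lipschitz convex minimization in terms of a sequential shattering dimension. They obtained rates that are sharp up to logarithms for $\ell_p$ balls and for Sobolev balls of low smoothness. Smooth minimization on $\ell_p$ balls is treated in [15]. The closest work is that of Loginov et al. [16, Appendix G]. For Lipschitz monotone operators on finite-dimensional $\ell_1$ balls, they used extragradient steps as deep cuts and reached a weak gap of order $n^{-2}$, up to logarithms of $n$ and of the dimension. We know of no earlier geometric description of the convex sets that admit a prescribed residual rate.

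The purpose of this paper is to give such a description for every power rate faster than $n^{-3/2}$. For bounded $C$ and fixed $L\ge1$ we prove the following.

(a) For $s>1/2$, we have $R_n(C,L)=O(n^{-1-s})$ if and only if $e_n(C)=O(n^{-s})$. Likewise $R_n(C,L)\asymp n^{-1-s}$ if and only if $e_n(C)\asymp n^{-s}$ (Theorem 14). No symmetry of $C$ is assumed and no logarithm is lost.

(b) Every compact $C$ has $R_n(C,L)=o(1/n)$. The condition $e_n(C)=O(n^{-s})$ still gives $R_n(C,L)=O(n^{-1-s})$ for $0<s<1/2$, and gives it up to one logarithm for $s=1/2$ (Theorem 11).

(c) Every noncompact $C$ has $\liminf n^{3/2}R_n(C,L)>0$, and some noncompact $C$ has $R_n(C,L)\asymp n^{-3/2}$ (Theorem 15). In particular, the range of $s$ in the first equivalence of (a) cannot be enlarged.

All upper bounds come from one algorithm, which converges strongly to the point $x^\ddagger$ of Theorem 1. It uses centers of gravity, and we make no claim about its arithmetic cost.

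Several ingredients are borrowed. The first stage of the algorithm combines the center-of-gravity method of Levin and Newman with accuracy certificates [13] and extragradient cuts as in [16]. The last stage is a version of the anchored methods of [9, 10]. Reducing a gap first and a residual afterwards is familiar from convex minimization [17]. The density in Proposition 7 is Shtarkov's normalized maximum likelihood density, and our estimate of its mass follows Mourtada [18]. Proposition 13 adapts ideas of Milman and Pisier [19] and Pisier's $K$-convexity argument [20].

## 2. Preliminaries

The metric projection is nonexpansive, and $y=\operatorname{proj}_Cv$ holds exactly when $y\in C$ and $v-y$ lies in the normal cone
$$N_C(y)=\{\nu:\langle\nu,z-y\rangle\le0\text{ for all }z\in C\}.$$
If $T$ maps $C$ into itself and $\nu\in N_C(x)$, then $\langle\nu,x-Tx\rangle\ge0$. Hence
$$\|x-Tx\|\le\|x-Tx+\nu\|.\tag{3}$$

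We use the following notation.

(i) $\mathcal N(S,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ that cover $S$.

(ii) $\psi_S(v)=\sup_{x\in S}\langle v,x\rangle$ is the support function of $S$.

(iii) For a bounded set $S$ in a finite-dimensional subspace $V$, the Gaussian width is $w(S)=\mathbf E\psi_S(G)$, where $G$ is a standard Gaussian vector in $V$. It does not depend on $V$, and it is unchanged by translation and by passing to the convex hull.

(iv) $a\lesssim b$ means that $a$ is at most a constant times $b$. The constant may depend only on the exponent $s$, when one is present. For sequences, $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive numbers.

If $e_n(S)\le Mn^{-s}$ for all $n$, then the choice $n=\lfloor(M/\varepsilon)^{1/s}\rfloor+1$ shows that
$$\log_2\mathcal N(S,\varepsilon)\le(M/\varepsilon)^{1/s}\quad(\varepsilon>0).\tag{4}$$
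In particular, $\mathcal N(S,\varepsilon)=1$ for $\varepsilon>M$.

**Lemma 2** (compare [21]). *Let $C$ be bounded, $T:C\to C$ a Lipschitz pseudocontraction, and $\varrho:C\to H$ a $\kappa$-contraction. For $t>0$ put $A_t=I-T+t(I-\varrho)$. There is a unique $u_t\in C$ with $0\in A_tu_t+N_C(u_t)$. As $t\to0$, it converges strongly to the unique point $x^\ddagger=\operatorname{proj}_{\operatorname{Fix}(T)}\varrho(x^\ddagger)$.*

*Proof.* The operator $A_t$ is Lipschitz and strongly monotone with modulus $(1-\kappa)t$, so $u_t$ exists and is unique. By (3), $\|u_t-Tu_t\|\le t\|u_t-\varrho(u_t)\|\to0$. It is well known that $I-T$ is demiclosed at zero and that $\operatorname{Fix}(T)$ is closed and convex [3]. Hence all weak cluster points of $u_t$ are fixed points, and $x^\ddagger$ is well defined. Monotonicity of $I-T$ gives $\langle u_t-\varrho(u_t),u_t-x^\ddagger\rangle\le0$, so
$$(1-\kappa)\|u_t-x^\ddagger\|^2\le\langle\varrho(x^\ddagger)-x^\ddagger,u_t-x^\ddagger\rangle.$$
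The upper limit of the right side is at most zero. □

**Lemma 3** (Prékopa, Borell, Grünbaum; see [22]). *Log-concavity of probability laws on Euclidean spaces is preserved by products, linear images, weak limits, and conditioning on convex sets of positive probability. A real log-concave random variable $Y$ satisfies $\mathbf P(Y<\mathbf EY)\le1-1/e$.*

**Lemma 4** (see [23–26]). *Let $G$ be a standard Gaussian vector in a Euclidean space $V$, and let $S\subset V$ be nonempty and bounded.*

(a) *(Sudakov, Dudley.) For every $\varepsilon>0$,*
$$\varepsilon\sqrt{\log\mathcal N(S,\varepsilon)}\lesssim w(S)\lesssim\int_0^{\operatorname{diam}S}\sqrt{\log\mathcal N(S,\tau)}\,d\tau.$$

(b) *If $S\subset rB$, then $\mathbf Ee^{\lambda\psi_S(G)}\le e^{\lambda w(S)+\lambda^2r^2/2}$ for $\lambda>0$, and $\|\psi_S(G)\|_{L^2}\le w(S)+r$.*

(c) *If $K$ is a symmetric closed convex set, then $\mathbf P(G-v\in K)\ge e^{-\|v\|^2/2}\mathbf P(G\in K)$.*

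(d) *(Šidák.) Centered jointly Gaussian variables satisfy $\mathbf P(\max_i|Y_i|\le\delta)\ge\prod_i\mathbf P(|Y_i|\le\delta)$.*

(e) *(Gordon.) If $S\subset rB$ and $\Gamma:\mathbb R^k\to V$ has independent standard Gaussian entries, then*
$$\mathbf E\min_{\|a\|=1}\psi_S(\Gamma a)\ge w(S)-r\sqrt k,\qquad\mathbf E\|\Gamma\|\le\sqrt k+\sqrt{\dim V}.$$

The first bound in (e) needs no symmetry of $S$. It is Gordon's min–max comparison of the processes $\langle\Gamma a,x\rangle$ and $\langle G,x\rangle+r\langle G',a\rangle$, where $G'$ is an independent standard Gaussian vector in $\mathbb R^k$.

**Lemma 5** (see [20, 24]). *Let $f$ be a square-integrable function of a standard Gaussian vector $G$, with values in a Euclidean space. Let $f=\sum_{j\ge0}f_j$ be its orthogonal expansion into Hermite components of degree $j$. Then $f_1$ is the linear map $v\mapsto\mathbf E[\langle G,v\rangle f(G)]$, and for $|\xi|\le1$,*
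$$(U_\xi f)(v):=\mathbf Ef\big(\xi v+\sqrt{1-\xi^2}\,G\big)=\sum_{j\ge0}\xi^jf_j(v)\quad\text{in }L^2.$$

## 3. Main Results

We start with a geometric notion that does not involve $T$. An *$(m,\delta)$-rule* for $C$, where $\delta>0$, chooses points $c_1,\dots,c_m\in H$ in turn. After choosing $c_i$ it is shown an arbitrary unit vector $a_i$, on which its later choices may depend. It must ensure that
$$\min_{1\le i\le m}\langle a_i,c_i-z\rangle\le\delta\qquad\text{for every }z\in C.\tag{5}$$

**Proposition 6.** *Let $X$ be a bounded linear map from $H$ into the $L^2$ space of a probability space, such that every vector $(X(a_1),\dots,X(a_k))$ is log-concave. Suppose that*
$$\mathbf P\Big(\max_{i\le m}|X(a_i)-\langle a_i,z\rangle|\le\delta\Big)\ge e^{-2m/5}\tag{6}$$
*for all unit vectors $a_1,\dots,a_m$ and all $z$ in a dense subset of $C$. Then $C$ has an $(m,\delta)$-rule.*

*Proof.* Let $\Omega_i$ be the event that $X(a_j)<\langle a_j,c_j\rangle$ for all $j\le i$, so that $\Omega_0$ is the whole space. If $\mathbf P(\Omega_{i-1})>0$, use the Riesz theorem to define $c_i$ by
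$$\langle a,c_i\rangle=\mathbf E[X(a)\mid\Omega_{i-1}],\qquad a\in H.$$
Otherwise put $c_i=0$. Given $\Omega_{i-1}$, the variable $X(a_i)$ is log-concave with mean $\langle a_i,c_i\rangle$. Lemma 3 therefore gives
$$\mathbf P(\Omega_m)\le(1-1/e)^m<e^{-2m/5}.$$
If (5) failed at a point $z$ of the dense subset, the event in (6) would be contained in $\Omega_m$, which is impossible. By continuity, (5) holds on all of $C$. □

**Proposition 7.** *Let $S\subset C$ be finite, with $C\subset S+rB$ for some $r>0$, and let $\log|S|\le m/9$. Put*
$$Q=\operatorname{conv}S,\qquad\omega=\max_{p\in S}w\big(Q\cap(p+rB)\big).$$
*Then $C$ has an $(m,\delta)$-rule with*
$$\delta=\frac{18\,\omega}{m}+\frac{6r}{\sqrt m}.\tag{7}$$

*Proof.* Put $\sigma=\delta/2$. Let $V$ be a finite-dimensional subspace containing $S$, and let $\varphi$ be the centered Gaussian density on $V$ with covariance $\sigma^2I$. The function
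$$f(x)=\max_{q\in Q}\varphi(x-q)=\varphi(0)\exp\Big(-\frac{\operatorname{dist}(x,Q)^2}{2\sigma^2}\Big)$$
is log-concave because $Q$ is convex. Put $W=\int_Vf$.

The sets $Q_p=Q\cap(p+rB)$, $p\in S$, cover $Q$, since $Q\subset C$. The substitution $x=p+\sigma G$ and Lemma 4(b) give
$$\int_V\max_{q\in Q_p}\varphi(x-q)\,dx\le\mathbf E\exp\Big(\frac{\psi_{Q_p-p}(G)}{\sigma}\Big)\le\exp\Big(\frac\omega\sigma+\frac{r^2}{2\sigma^2}\Big).$$
Sum over $p$. As $\sigma\ge9\omega/m$ and $\sigma\ge3r/\sqrt m$, we obtain
$$\log W+\frac{r^2}{2\sigma^2}\le\log|S|+\frac\omega\sigma+\frac{r^2}{\sigma^2}\le\frac m3.\tag{8}$$

Let $Y$ have density $f/W$, let $\mathcal G$ be an independent isonormal Gaussian process on $V^\perp$, and put
$$X(a)=\langle Y,a\rangle+\sigma\mathcal G(\operatorname{proj}_{V^\perp}a).$$
This map is bounded and linear, and its finite-dimensional laws are log-concave.

Given $z\in C$, choose $p\in S$ with $\|z-p\|\le r$. The density of $Y$ is at least $W^{-1}\varphi(\cdot-p)$. Hence the law of $(X(a_i))_{i\le m}$ dominates $W^{-1}$ times the law of $(\langle a_i,p+\sigma G\rangle)_{i\le m}$, where $G$ is standard Gaussian in a finite-dimensional subspace containing $z-p$ and the $a_i$. A standard normal variable lies in $[-2,2]$ with probability above $0.95$. By Lemma 4(c), (d) and (8), the probability in (6) is at least
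$$W^{-1}e^{-r^2/(2\sigma^2)}(0.95)^m\ge e^{-m/3}(0.95)^m\ge e^{-2m/5}.$$
Proposition 6 now applies. □

**Corollary 8.** *A compact $C$ has $(m,\delta_m)$-rules, $m\ge1$, with $\sqrt m\,\delta_m\to0$. If $e_n(C)\le Mn^{-s}$ for all $n$, where $M,s>0$, then one can take*
$$\delta_m\lesssim Mm^{-1/2-s}\quad(s\ne1/2),\qquad\delta_m\lesssim Mm^{-1}\log(em)\quad(s=1/2).$$

*Proof.* For fixed $r$ and $S$, (7) is at most $7r/\sqrt m$ for all large $m$. Letting $r$ decrease slowly with $m$ proves the first claim. For the finitely many remaining $m$, any $\delta_m>\operatorname{diam}C$ will do.

For the second claim, put $r=2M(9/m)^s$. By (4), $C$ is covered by at most $e^{m/9}$ balls of radius $r/2$. One point of $C$ from each ball that meets $C$ gives a set $S$ as in Proposition 7. If $s>1/2$, Dudley's bound yields
$$\omega\lesssim\int_0^{2r}(M/\tau)^{1/(2s)}\,d\tau\lesssim M^{1-\gamma}r^\gamma,\qquad\gamma:=1-\frac1{2s},\tag{9}$$
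and so $\omega\lesssim Mm^{1/2-s}$. If $s\le1/2$, we use instead
$$\omega\le w(Q)=w(S)\lesssim\int_0^M\min\big\{\sqrt m,(M/\tau)^{1/(2s)}\big\}\,d\tau.$$
The integral is $\lesssim Mm^{1/2-s}$ for $s<1/2$ and $\lesssim M\log(em)$ for $s=1/2$. Substitute these bounds in (7). □

We now turn rules into approximate fixed points.

**Algorithm 9.** Let $C$ be bounded. Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction, $L\ge1$, and let $\varrho:C\to H$ be a $\kappa$-contraction. Fix $D_0>0$ with $\|x-\varrho(x)\|\le D_0$ on $C$. Given an $(m,\delta)$-rule, put
$$t=\min\Big\{1,\frac{\delta}{D_0\sqrt m}\Big\},\qquad A=I-T+t(I-\varrho),\qquad\ell=L+3,\qquad\eta=\frac1{2\ell}.$$
For $c,v\in H$ define $\operatorname{step}(c,v)=(y,g)$ by
$$y=\operatorname{proj}_C\big[c-\eta A(\operatorname{proj}_Cv)\big],\qquad g=\frac{c-y}{\eta}+Ay-A(\operatorname{proj}_Cv).$$
A *run* has three stages.

(a) For $i=1,\dots,m$, take $c_i$ from the rule and put $(y_i,g_i)=\operatorname{step}(c_i,c_i)$. If $g_i=0$, end the run with output $y_i$. Otherwise show $a_i=g_i/\|g_i\|$ to the rule.

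(b) Choose $\lambda_i\ge0$ with $\sum\lambda_i=1$ and
$$\sum_i\lambda_i\langle g_i,y_i-z\rangle\le\ell\delta^2\qquad\text{for all }z\in C,\tag{10}$$
and put $\bar y=\sum\lambda_iy_i$.

(c) Put $z_0=\bar y$ and $h_0=0$. For $k=0,\dots,m-1$ let
$$b_k=\frac{\bar y+kz_k}{k+1},\qquad(z_{k+1},h_{k+1})=\operatorname{step}\Big(b_k,\ b_k-\frac k{k+1}\eta h_k\Big).$$
The output is $z_m$.

A run uses at most $4m$ values of $T$, all at points of $C$. Given $(m,\delta_m)$-rules, perform runs for $m=1,2,4,\dots$. For $n\ge4$, let $x_n$ be the output for the largest of these $m$ with $4(2m-1)\le n$. Then $x_n$ uses at most $n$ evaluations in total, and $n/16<m\le n$.

**Proposition 10.** *Weights satisfying (10) exist, and the output $x$ of a run satisfies*
$$\|x-Tx\|\le9L\delta/\sqrt m.\tag{11}$$
*If $\sqrt m\,\delta_m\to0$, then $x_n\to x^\ddagger$ strongly.*

*Proof.* The operator $A$ is monotone and $\ell$-Lipschitz. Hence $(y,g)=\operatorname{step}(c,v)$ satisfies
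$$g\in Ay+N_C(y),\qquad\|\eta g-(c-y)\|\le\tfrac12\|y-\operatorname{proj}_Cv\|\le\tfrac12\|y-v\|.\tag{12}$$
If some $g_i$ vanishes, the output is the point $u_t$ of Lemma 2. Then (11) follows from (3), and estimate (16) below is trivial. So assume that no $g_i$ vanishes.

First we treat stages (a) and (b). By (12), $\|\eta g_i-(c_i-y_i)\|\le\|c_i-y_i\|$. Squaring gives $\langle g_i,c_i-y_i\rangle\ge\frac\eta2\|g_i\|^2$. By (5), every $z\in C$ therefore has an index $i$ with
$$\langle g_i,y_i-z\rangle\le\delta\|g_i\|-\frac\eta2\|g_i\|^2\le\ell\delta^2.$$
Thus the convex set $\{(\langle g_i,y_i-z\rangle)_{i\le m}:z\in C\}$ misses the open orthant $(\ell\delta^2,\infty)^m$. A separating functional has nonnegative coefficients, and after normalization it gives (10). Monotonicity of $A+N_C$ then yields
$$\langle h,\bar y-z\rangle\le\ell\delta^2\qquad\text{whenever }z\in C,\ h\in Az+N_C(z).\tag{13}$$

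Next we treat stage (c). With $d_k=b_k-z_{k+1}$, (12) reads
$$\|\eta h_{k+1}-d_k\|\le\frac12\Big\|d_k-\frac k{k+1}\eta h_k\Big\|.\tag{14}$$
Drop the factor $1/2$, square, and multiply by $(k+1)^2/(2\eta)$. This gives
$$\frac\eta2\big[(k+1)^2\|h_{k+1}\|^2-k^2\|h_k\|^2\big]\le\big\langle(k+1)h_{k+1}-kh_k,\ (k+1)d_k\big\rangle.$$
Since
$$(k+1)d_k=\bar y-z_{k+1}+k(z_k-z_{k+1})=\bar y-z_k+(k+1)(z_k-z_{k+1}),$$
the right side equals
$$(k+1)\langle h_{k+1},\bar y-z_{k+1}\rangle-k\langle h_k,\bar y-z_k\rangle-k(k+1)\langle h_{k+1}-h_k,z_{k+1}-z_k\rangle.$$
The last term vanishes for $k=0$, and for $k\ge1$ it can be dropped by monotonicity. Summing and using (13), we get $\frac\eta2k\|h_k\|^2\le\langle h_k,\bar y-z_k\rangle\le\ell\delta^2$. That is,
$$\|h_k\|\le2\ell\delta/\sqrt k,\qquad1\le k\le m.\tag{15}$$
By (3), $\|z_m-Tz_m\|\le\|h_m\|+tD_0\le(2L+7)\delta/\sqrt m$, which proves (11).

Finally we locate the output. From (14) and (15),
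$$\|d_k\|\le2\eta\|h_{k+1}\|+\frac k{k+1}\eta\|h_k\|\le\frac{3\delta}{\sqrt{k+1}}.$$
As $\|z_{k+1}-\bar y\|\le\|z_k-\bar y\|+\|d_k\|$, it follows that $\|z_m-\bar y\|\le6\delta\sqrt m$. Strong monotonicity gives $(1-\kappa)t\|y_i-u_t\|^2\le\langle g_i,y_i-u_t\rangle$. Averaging with the weights of (10), we find $(1-\kappa)t\|\bar y-u_t\|^2\le\ell\delta^2$. Hence
$$\|x-u_t\|\le6\delta\sqrt m+\Big(\frac{\ell}{1-\kappa}\max\{\delta^2,D_0\delta\sqrt m\}\Big)^{1/2}.\tag{16}$$
If $\sqrt m\,\delta_m\to0$, then both $t$ and the right side of (16) tend to zero. Lemma 2 gives $x_n\to x^\ddagger$. □

**Theorem 11.** *Let $C$ be compact. The rules in Algorithm 9 can be chosen, depending only on $C$, so that the following holds. For every $L\ge1$, every $L$-Lipschitz pseudocontraction $T:C\to C$ and every contraction $\varrho:C\to H$, the sequence $x_n$ converges strongly to $x^\ddagger$, and*
$$\|x_n-Tx_n\|\le L\varepsilon_n/n\qquad(n\ge4),$$
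*where $\varepsilon_n\to0$ is independent of $L$, $T$ and $\varrho$.*

*If $e_n(C)\le Mn^{-s}$ for all $n$, where $M,s>0$, then one can arrange $\varepsilon_n\lesssim Mn^{-s}$ when $s\ne1/2$, and $\varepsilon_n\lesssim Mn^{-1/2}\log(en)$ when $s=1/2$.*

*Proof.* Use the rules of Corollary 8 in Proposition 10, and recall that $n/16<m\le n$. □

For the converse we need two more propositions. The first builds a hard mapping from any piece of $C$ that has a wide projection of small dimension. The piece itself need not contain a large ball.

**Proposition 12.** *Let $C$ be bounded and $L\ge1$. Let $K\subset C$ be a finite-dimensional compact convex set of diameter at most $D$. Let $E$ be a subspace with $\dim E\le m$, where $m$ is a real number, and suppose that $w(\operatorname{proj}_EK)\ge w_0>0$. If $8(n+1)D^2\le w_0^2$, then*
$$R_n(C,L)\ge\frac{w_0^2}{64\,mD\,(n+1)}.\tag{17}$$
*The bound holds already for nonexpansive mappings.*

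*Proof.* After a translation, $0\in K\subset DB$. Put $N=n+1$ and $b=w_0/(4\sqrt m)$. Since $w_0\le D\sqrt m$, we have $b\le D$ and $2N\le m/4$. For a Gaussian matrix $\Gamma:\mathbb R^{2N}\to E$, Lemma 4(e) gives
$$\mathbf E\min_{\|a\|=1}\psi_K(\Gamma a)\ge\frac{w_0}2>b\,\mathbf E\|\Gamma\|.$$
So some realization satisfies $\min_{\|a\|=1}\psi_K(\Gamma a)>b\|\Gamma\|$. It is injective, its range $F$ has dimension $2N$, and
$$\psi_K(v)\ge b\|v\|\qquad(v\in F).\tag{18}$$

For orthonormal $v_1,\dots,v_N\in F$, let $U$ be the linear isometry with $Uv_i=v_{i+1}$ for $i<N$ and $Uv_N=-v_1$ that fixes the orthogonal complement of the $v_i$. Put
$$\Phi x=Ux+\frac b{\sqrt N}v_1,\qquad T=\operatorname{proj}_K\circ\,\Phi|_C.$$
Then $T$ is a nonexpansive self-mapping of $C$. The isometry $\Phi$, which is the example of [12], fixes the point $p=\frac b{2\sqrt N}\sum_iv_i$ of norm $b/2$.

Consider any method. We may assume that it makes exactly $n$ queries $q_1,\dots,q_n$, and we write $q_N$ for its output. When $q_j$ is presented, choose a unit vector $v_j\in F$ orthogonal to $q_1,\dots,q_j,v_1,\dots,v_{j-1}$. This is possible because $2j-1<2N$. For $j\le n$, whatever later choices are made in this way,
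$$\Phi q_j=q_j+\sum_{i<j}\langle q_j,v_i\rangle(v_{i+1}-v_i)+\frac b{\sqrt N}v_1.$$
So each answer $Tq_j$ is determined when it is requested, and all answers agree with the final mapping $T$.

Let $x=q_N$ and $g=x-\Phi x\in F$. Then
$$\Big\langle g,\sum_iv_i\Big\rangle=2\langle x,v_N\rangle-\frac b{\sqrt N}=-\frac b{\sqrt N},$$
so $\|g\|\ge b/N$. Monotonicity of $I-\Phi$ gives $\langle g,x-p\rangle\ge0$. By (18) there is $z\in K$ with $-\langle g,z\rangle\ge b\|g\|$. Therefore $\langle g,x-z\rangle\ge b\|g\|/2$.

On the other hand, $Tx=\operatorname{proj}_K(x-g)$, so
$$\langle g,Tx-z\rangle\le\langle x-Tx,Tx-z\rangle\le D\|x-Tx\|.$$
Together these inequalities give $b\|g\|/2\le(\|g\|+D)\|x-Tx\|$. Hence
$$\|x-Tx\|\ge\frac b2\cdot\frac{b/N}{b/N+D}\ge\frac{b^2}{4DN},$$
which is (17). □

The second proposition finds such a piece from entropy alone. This is where $s>1/2$ is essential.

**Proposition 13.** *For $s>1/2$ and $0<\theta\le1$ there is $c=c(s,\theta)\in(0,1/4]$ with the following property. Let $C$ be bounded, let $L\ge1$ and $M>0$, and let $Q\subset C$ be a polytope. Suppose that $e_j(Q)\le Mj^{-s}$ for all $j$, and that $e_k(Q)\ge\theta Mk^{-s}$ for some $k$. Then*
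$$R_n(C,L)\ge\frac{c\,Mk^{-s}}{n+1}\qquad\text{whenever }1\le n+1\le ck.\tag{19}$$

*Proof.* We may assume $k\ge4$ and, by scaling, $Mk^{-s}=1$. Then (4) becomes $\log_2\mathcal N(Q,\tau)\le k\tau^{-1/s}$.

First we choose the piece. We have $\mathcal N(Q,4^s)\le2^{k/4}$ and $\mathcal N(Q,\theta/2)>2^{k-1}$. Hence the intersection $K$ of $Q$ with some ball of radius $4^s$ satisfies $\mathcal N(K,\theta/2)\ge2^{k/2}$. Put
$$D=2\cdot4^s,\qquad J=K-K,\qquad w=w(J)=2w(K).$$
The set $J$ is symmetric, convex and contained in $DB$, and $\mathcal N(J,2\tau)\le\mathcal N(Q,\tau)^2$. By Lemma 4(a), there are constants $c_1=c_1(\theta)>0$ and $c_2=c_2(s)$ with
$$w\ge c_1\sqrt k,\qquad w(J\cap\tau B)\le c_2\tau^\gamma\sqrt k\quad(\tau>0),\tag{20}$$
where $\gamma=1-1/(2s)>0$. Fix a positive integer $q$, depending only on $s$ and $\theta$, so large that $\varepsilon=2^{-q}D$ satisfies
$$4q(c_2\varepsilon^\gamma+\varepsilon)\le c_1/2.\tag{21}$$

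Next we choose the subspace. Let $G$ be standard Gaussian in $V=\operatorname{span}J$. Let $Z\in J$ be the almost surely unique point with $\langle G,Z\rangle=\psi_J(G)$, and define $\Sigma:V\to V$ by $\Sigma v=\mathbf E[\langle G,v\rangle Z]$. For every orthogonal map $O$ of $V$,
$$\operatorname{tr}(O^*\Sigma)=\mathbf E\langle OG,Z\rangle\le w.$$
So the singular values of $\Sigma$ have sum at most $w$. Let $E$ be spanned by the right singular vectors whose singular values exceed $\varepsilon^2/w$, and let $\Pi$ be the orthogonal projection onto $V\cap E^\perp$. Then
$$\dim E\le w^2/\varepsilon^2,\qquad\|\Sigma\Pi\|_{\mathrm{HS}}\le\varepsilon.\tag{22}$$

We claim that $\mathbf E\langle\Pi G,Z\rangle\le w/2$. Regard $f=\mathbf E[Z\mid\Pi G]$ as a $J$-valued function of the Gaussian vector $\Pi G$. Its Hermite component of degree one is $f_1=\Sigma\Pi G$, and $\|f_1\|_{L^2}\le\varepsilon$ by (22).

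Bernstein's inequality gives $|P'(0)|\le2q\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $q$. By the Hahn–Banach theorem, the functional $P\mapsto P'(0)$ on these polynomials is represented by a signed measure $\mu$ on $[-1/2,1/2]$ of total variation at most $2q$. Its moments $\mu_j$ satisfy $\mu_1=1$, $\mu_j=0$ for the other $j\le q$, and $|\mu_j|\le q2^{-q}$ for $j>q$. Using Lemma 5, define
$$Y=\frac1{2q}\int U_\xi f\,d\mu(\xi)=\frac1{2q}\Big(f_1+\sum_{j>q}\mu_jf_j\Big).$$
Since $J$ is closed, convex and symmetric, $Y$ takes its values in $J$. By orthogonality,
$$\|Y\|_{L^2}\le\frac{\varepsilon+q2^{-q}D}{2q}\le\varepsilon.$$
Also, $Y$ depends only on $\Pi G$, and only components of degree one are correlated with $\Pi G$. Therefore
$$2q\,\mathbf E\langle G,Y\rangle=\mathbf E\langle\Pi G,f_1\rangle=\mathbf E\langle\Pi G,Z\rangle.\tag{23}$$

The vector $Y/(1+\|Y\|/\varepsilon)$ lies in $J\cap\varepsilon B$, so
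$$\langle G,Y\rangle\le(1+\|Y\|/\varepsilon)\,\psi_{J\cap\varepsilon B}(G).$$
The Cauchy–Schwarz inequality, Lemma 4(b) and (20) give
$$\mathbf E\langle G,Y\rangle\le2\big(w(J\cap\varepsilon B)+\varepsilon\big)\le2(c_2\varepsilon^\gamma+\varepsilon)\sqrt k.$$
With (21) and (23), this proves the claim.

It follows that
$$2w(\operatorname{proj}_EK)=w(\operatorname{proj}_EJ)\ge\mathbf E\langle G-\Pi G,Z\rangle\ge w/2.$$
Apply Proposition 12 with $w_0=w/4$ and $m=w^2/\varepsilon^2$. It gives
$$R_n(C,L)\ge\frac{\varepsilon^2}{1024\,D(n+1)}\qquad\text{whenever }n+1\le\frac{c_1^2k}{128D^2}.$$
As $\varepsilon$, $D$ and $c_1$ depend only on $s$ and $\theta$, this is (19). □

**Theorem 14.** *Let $C$ be a nonempty bounded closed convex subset of $H$, let $L\ge1$, and let $s>1/2$. Then*
$$\sup_{n\ge1}n^se_n(C)\ \lesssim\ \sup_{n\ge0}(n+1)^{1+s}R_n(C,L)\ \lesssim\ L\sup_{n\ge1}n^se_n(C),\tag{24}$$
*where the suprema may be infinite. Moreover, $R_n(C,L)\asymp n^{-1-s}$ if and only if $e_n(C)\asymp n^{-s}$.*

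*Proof.* We may assume that $C$ is not a single point, so that every $e_n(C)$ is positive. Write $R_n=R_n(C,L)$. If $\sup_nn^se_n(C)$ is finite, then $C$ is compact. The second inequality in (24) then follows from Theorem 11, together with $R_n\le\operatorname{diam}C\le2e_1(C)$ for $n<4$.

For the first inequality, we note that
$$e_k(C)\le2\sup\{e_k(Q):Q\subset C\text{ a polytope}\}.\tag{25}$$
Indeed, if $\tau<e_k(C)$, then $C$ contains more than $2^{k-1}$ points at mutual distances greater than $\tau$. Their convex hull $Q$ has $e_k(Q)\ge\tau/2$.

Let $Q\subset C$ be a polytope other than a point. Its entropy numbers decay geometrically, so $M=\sup_jj^se_j(Q)$ is attained at some $k$. Let $c=c(s,1)$. If $ck\ge1$, take $n+1=\lfloor ck\rfloor\ge ck/2$ in (19) to get
$$M\le c^{-1}(2/c)^s(n+1)^{1+s}R_n.$$
If $ck<1$, then $M\le c^{-s}\operatorname{diam}C\le2c^{-s}R_0$, where the last step uses constant mappings. Both bounds are uniform in $Q$, so (25) completes the proof of (24).

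Now suppose that $3\theta Mk^{-s}\le e_k(C)\le Mk^{-s}$ for all $k$, with $\theta>0$. Given $n$, put $k=\lceil(n+1)/c(s,\theta)\rceil$. By (25), some polytope $Q\subset C$ has $e_k(Q)\ge\theta Mk^{-s}$. Proposition 13 bounds $R_n$ below by a fixed positive multiple of $(n+1)^{-1-s}$. With (24), this gives $R_n\asymp n^{-1-s}$.

Conversely, suppose that $R_n\asymp n^{-1-s}$. By (24), $M=\sup_nn^se_n(C)$ is finite. Fix $k$ and write $e_k(C)=\theta_kMk^{-s}$, where $0<\theta_k\le1$. With $r=3e_k(C)$, there is a set $S\subset C$ of at most $2^{k-1}$ points such that $C\subset S+rB$. Proposition 7 and estimate (9) provide a $(9k,\delta)$-rule with $\delta\lesssim\theta_k^\gamma Mk^{-1/2-s}$. By (11), one run then gives
$$R_{36k}\lesssim L\theta_k^\gamma Mk^{-1-s}.$$
Hence $\inf_k\theta_k>0$, that is, $e_k(C)\asymp k^{-s}$. □

We next determine the speed at which compactness becomes necessary.

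**Theorem 15.** *Let $L\ge1$.*

(i) *If $C$ is bounded and not compact, then $\inf_n(n+1)^{3/2}R_n(C,L)>0$.*

(ii) *The noncompact set $C=\{x\in\ell_2:\sum_j|x(j)|\le1\}$ has $R_n(C,L)\asymp n^{-3/2}$. Algorithm 9 attains this order and converges strongly to $x^\ddagger$.*

*Proof.* (i) There is a sequence $p_j\in C$ converging weakly to some $p\in C$ with $\|p_j-p\|\to\beta>0$. Let $m=1152(n+1)$. Among the vectors $p_j-p$ we can choose $v_1,\dots,v_m$ whose Gram matrix has its eigenvalues in $[\beta^2/4,4\beta^2]$. The set
$$K=\Big\{p+\sum_jt_jv_j:\ 0\le t_j\le1/m\Big\}$$
lies in $C$ and has diameter at most $D=2\beta/\sqrt m$. With $E=\operatorname{span}\{v_j\}$,
$$w(\operatorname{proj}_EK)=\frac1m\sum_j\frac{\|v_j\|}{\sqrt{2\pi}}\ge\frac\beta6=:w_0.$$
Since $8(n+1)D^2=w_0^2$, Proposition 12 gives $\beta(n+1)^{-3/2}\lesssim R_n(C,L)$.

(ii) By (i) and Proposition 10, it suffices to find $(m,\delta)$-rules with $\delta\lesssim1/m$. Let $Y_j$ be independent with density $\frac12e^{-|y|}$. Put $\sigma=5/m$ and $X(a)=\sigma\sum_ja(j)Y_j$. This map is bounded and linear, and its finite-dimensional laws are log-concave.

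For finitely supported $z\in C$, comparison of densities shows that the probability in (6) is at least
$$e^{-1/\sigma}\,\mathbf P\Big(\max_{i\le m}|X(a_i)|\le\delta\Big).$$
Write $Y_j=\sqrt{2V_j}\,G_j$ with independent standard exponential $V_j$ and standard normal $G_j$. Given $(V_j)$, the variables $X(a_i)$ are centered and jointly Gaussian, with variances $\tau_i^2$ satisfying $\mathbf E\tau_i^2=2\sigma^2$. There is an absolute constant $\Lambda$ such that $\mathbf P(|G_1|\le x)\ge e^{-\Lambda/x^2}$ for all $x>0$. Lemma 4(d) and Jensen's inequality yield
$$\mathbf P\Big(\max_{i\le m}|X(a_i)|\le\delta\Big)\ge\mathbf E\exp\Big(-\frac\Lambda{\delta^2}\sum_i\tau_i^2\Big)\ge\exp\Big(-\frac{2\Lambda m\sigma^2}{\delta^2}\Big).$$
With $\delta=\sqrt{10\Lambda}\,\sigma$ we obtain (6), and Proposition 6 supplies the rule. □

The choice $\varrho=0$ shows that, on the sets of Theorem 14 with $e_n(C)\asymp n^{-s}$, asking for the minimum-norm fixed point does not change the optimal order.

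**Corollary 16.** *Suppose that $e_n(C)\asymp n^{-s}$ with $s>1/2$, and let $L\ge1$. For every $L$-Lipschitz pseudocontraction $T:C\to C$, Algorithm 9 with $\varrho=0$ and the rules of Corollary 8 converges strongly to the minimum-norm fixed point of $T$, and $\|x_n-Tx_n\|=O(n^{-1-s})$. No deterministic method with $n$ evaluations guarantees a residual of smaller order, even for nonexpansive mappings.*

*Proof.* For $\varrho=0$ we have $x^\ddagger=\operatorname{proj}_{\operatorname{Fix}(T)}0$. Apply Theorem 11, and Theorem 14 with $L=1$. □

For example, the nondecreasing functions $[0,1]\to[0,1]$ form a subset of $L^2$ with $e_n\asymp n^{-1}$ (see [27]). The optimal residual on this set has order $n^{-2}$. The $L^2$ closure of the convex functions $[0,1]^d\to[-1,1]$ has $e_n\asymp n^{-2/d}$ [28]. For $d\le3$, its optimal residual has order $n^{-1-2/d}$.

**Remark 17.** For $0<s\le1/2$ the exponent in Theorem 11 cannot be improved in general. The ellipsoid $\{x\in\ell_2:\sum j^{2s}x(j)^2\le1\}$ has $e_n\asymp n^{-s}$ and contains an $m$-dimensional ball of radius $m^{-s}$. Proposition 12, with $m=128(n+1)$, $D=2m^{-s}$ and $w_0=m^{1/2-s}/2$, gives $(n+1)^{-1-s}\lesssim R_n$. We do not know whether the logarithm at $s=1/2$ is necessary.

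**Remark 18.** The bounds on $R_n$ also hold for variational inequalities with monotone $\ell$-Lipschitz operators $A:C\to H$, $\ell\ge2$, when the residual is $\operatorname{dist}(0,Ax+N_C(x))$ and $\ell$ replaces $L$. The proof of (15) used no other property of $A$, and the lower bounds carry over through $A=I-T$ and (3).

**Remark 19.** Take $C=[0,1]$, $T\equiv1$ and $\varrho=0$ in (2), with any parameters allowed by Theorem 1. The residual is $r_n=1-x_n$, and $r_n\to0$. For large $n$ the projection is inactive, so
$$\xi_nx_n=x_n-x_{n+1}+\eta_nr_n\le x_n-x_{n+1}+\eta_n^2+r_n^2.$$
Since $\eta_n^2=o(\xi_n)$ and $\sum\xi_n=\infty$, we get $\sum r_n^2=\infty$. Thus (2) cannot guarantee a rate $O(n^{-\alpha})$ with $\alpha>1/2$, even on an interval.
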